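\documentclass[12pt, reqno]{amsart}
\usepackage{amsmath, amssymb, amsthm, geometry}

\newtheorem{theorem}{{\sc Theorem}}[section]
\newtheorem{prop}[theorem]{{\sc Proposition}}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{{\sc Remark}}
\numberwithin{equation}{section}

\def\erw{\mathbb E}
\def\pp{\mathbb P}
\def\torus{\mathbb T}
\def\cala{{\mathcal A}}
\def\calb{{\mathcal B}}
\def\cale{{\mathcal E}}
\def\calm{{\mathcal M}}
\def\caln{{\mathcal N}}
\def\eps{\varepsilon}
\def\dtv{d_{\rm TV}}
\def\dw{d_{\mathcal W}}
\def\HS{{\rm HS}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\meas}{meas}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\ran}{ran}

\begin{document}

\title[Many oscillating linear statistics]{Sharp Gaussian approximation for many oscillating linear statistics of random unitary matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

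\begin{abstract}
Let $M_n$ be a Haar unitary matrix. We determine the asymptotic total variation distance from a growing vector of linear statistics $\Tr f(M_n)$ to the matching Gaussian vector, in terms of finitely many cumulant tensors. The test functions range over a space of trigonometric polynomials whose frequencies are $O(n)$, or of one common polynomial order. They must satisfy $\|f\|_\infty^2\le n^{-\eps}\operatorname{Var}\Tr f(M_n)$, which allows dimensions of order $n^{1-\eps}$. As a consequence, $r$ consecutive traces of powers ending at an exponent $d\sim\tau n$ are jointly asymptotically Gaussian in total variation exactly for $r=o(n^{2/3})$ if $\tau>\frac12$, for $r=o(n^{4/5})$ if $\frac13<\tau<\frac12$, for $r=o(n^{6/7})$ if $\frac14<\tau<\frac13$, and so on.
\end{abstract}

\maketitle

\section{Introduction}

Let $M=M_n$ be drawn from Haar measure on the unitary group ${\rm U}_n$, and let $e^{i\theta_1},\dots,e^{i\theta_n}$ be its eigenvalues. A function $f$ on the circle $\torus$ defines the linear statistic $\Tr f(M)=\sum_j f(\theta_j)$. For a large class of test functions its fluctuations are asymptotically Gaussian (see \cite{DE, So}). The basic examples are the traces of powers. Any fixed number of the variables $\Tr(M^k)/\sqrt{k\wedge n}$ become independent complex Gaussians, even if the exponents depend on $n$ \cite{DJ}. Exponents of order $n$ are of particular interest. They probe the spectrum on the scale of the mean spacing, and their Gaussian behaviour describes the noise in the spectral form factor of a chaotic quantum system \cite{HSW}.\\

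Quantitative versions go back to Johansson's superexponential rate for a fixed trigonometric polynomial \cite{Jo}. D\"obler and Stolz \cite{DS12} obtained rates for smooth test functions from their Wasserstein bound \cite{DS11} for the window
$$(\Tr(M^{d-r+1}),\dots,\Tr(M^d)),$$
whose position $d$ and length $r$ may both grow with $n$. For $r=d$, Johansson and Lambert \cite{JL} reached $d=o(n^{2/3})$ in Wasserstein distance and almost $\sqrt n$ in total variation. For $r=1$, Courteaut, Johansson and Lambert \cite{CJL} gave nearly sharp rates, and Irfan \cite{Ir} found the exact asymptotics. When $d$ is of order $n$, the bound of \cite{DS11} does not tend to zero after normalization. The cumulants in this range were studied in \cite{SW}, but we know of no result on how many such traces are jointly close to Gaussian.\\

We answer this question by proving a general theorem on vectors of linear statistics. Let $E$ be a space of real trigonometric polynomials of mean zero, with frequencies that are $O(n)$ or of one common polynomial order. Assume the Lindeberg type condition $\|f\|_\infty^2\le n^{-\eps}\operatorname{Var}\Tr f(M)$ on $E$. Let $X$ be the standardized vector of all linear statistics from $E$, and $Z$ a standard Gaussian vector. Then
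$$\dtv(X,Z)=\pp(|\xi|\le\Delta/2)+o(1),$$
where $\xi$ is standard normal and $\Delta$ is a Hilbert--Schmidt norm of finitely many cumulant tensors. For small $\Delta$, the total variation and Wasserstein distances are both of order $\Delta$, up to an error that can be made smaller than any given power of $1/n$. No factor depending on the dimension is lost, although $X$ may have of the order of $n^{1-\eps}$ coordinates and is a function of only $n$ angles.

For traces with exponents near $\tau n$ the quantity $\Delta^2$ is a normalized additive energy of the set of exponents. This gives the following two staircases of sharp thresholds for joint Gaussianity.
$$
\begin{array}{l|ccc}
 & \tau>\frac12 & \frac13<\tau<\frac12 & \frac1\ell<\tau<\frac1{\ell-1}\\[2pt] \hline
\text{consecutive exponents ending at }\tau n & n^{2/3} & n^{4/5} & n^{1-1/(2\ell-1)}\\
\text{best choice of exponents in }[\tau n,bn] & n^{3/4} & n^{5/6} & n^{1-1/(2\ell)}
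\end{array}
$$
Below the first threshold, the distance for the normalized window is of exact order $r^{\ell-1/2}/n^{\ell-1}$, with $\ell=2$ for $\tau>\frac12$. The steps reflect the vanishing of low order cumulants that Hughes and Rudnick \cite{HR} called mock-Gaussian behaviour. The transition profile is the one that R\'acz and Richey \cite{RR} found between Wishart and GOE matrices.\\

The main difficulty is the tail of the characteristic function. A bound that loses a constant factor in the exponent loses a factor exponential in $\dim E$ after integration. We avoid this loss by writing $-\log|\erw e^{i\Tr v(M)}|$ as a convex function of a difference of two projections. The tail can then be split into few pieces, and Pr\'ekopa's theorem compares each piece directly with the main term.

Only the unitary group is considered. Our Lindeberg condition excludes a fixed test function and the initial window $r=d$, so the results complement those of \cite{JL}. Section \ref{setup} fixes notation and collects the tools. Section \ref{tail} contains the tail estimate. The main theorem is stated and proved in Section \ref{main}, and applied to traces of powers in Section \ref{traces}.

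\section{Set-up and background}\label{setup}

We identify $\torus$ with $[0,2\pi)$. The symbols $dx$ and $\meas$ refer to Lebesgue measure normalized to mass one, and $\dist$ is arc length. For complex $f,g\in{\rm L}^2(\torus)$ put
$$\langle f,g\rangle=\sum_{k\in\mathbb Z}(|k|\wedge n)\hat f_k\hat g_{-k},\qquad \sigma(f)^2=\langle f,\bar f\rangle\le n\|f\|_2^2 .$$
For real $f$ one has $\sigma(f)^2=\operatorname{Var}\Tr f(M)$, see \cite[Thm.\ 2.1]{DE}.

Fix $\eps\in(0,1)$ and an integer $b\ge2$. A nonzero linear space $E$ of real trigonometric polynomials of mean zero is called \emph{admissible} if
\begin{equation}\label{lind}
\|f\|_\infty^2\le\lambda\,\sigma(f)^2\quad(f\in E),\qquad\text{where }\lambda:=n^{-\eps},
\end{equation}
and if one of the following holds for the frequencies $k$ that occur in $E$:
\begin{itemize}
\item[(F1)] they all satisfy $|k|\le N:=bn$;
\item[(F2)] they all satisfy $N/b\le|k|\le N$, for some integer $N\in[n,n^b]$.
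\end{itemize}
We regard $E$ as a Euclidean space with norm $\sigma$ and orthonormal basis $f_1,\dots,f_D$. Define $e_x\in E$ by $f(x)=\langle f,e_x\rangle$. By \eqref{lind}, $\sigma(e_x)^2\le\lambda$ and $\|e_x\|_\infty\le\lambda$. Hence $D\le n\int\sigma(e_x)^2dx\le n\lambda$.

Let $X=\sum_je_{\theta_j}\in E$, so that $\langle X,f\rangle=\Tr f(M)$. This vector is centered and has identity covariance. Let $Z$ be a standard Gaussian vector in $E$, independent of $X$, and let $\gamma$ be its law. The Wasserstein distance $\dw(X,Z)$ is the supremum of $|\erw\phi(X)-\erw\phi(Z)|$ over $1$-Lipschitz functions $\phi$. The total variation distance $\dtv(X,Z)$ is half the supremum over $|\phi|\le1$. Write $\kappa(g_1,\dots,g_j)$ for the joint cumulant of $\Tr g_1(M),\dots,\Tr g_j(M)$, and set
$$Q_j(f)=\frac{\kappa(f,\dots,f)}{j!},\qquad
\Delta_j^2=\Delta_j(E)^2=\frac1{j!}\sum_{a_1,\dots,a_j=1}^D\kappa(f_{a_1},\dots,f_{a_j})^2 .$$

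Throughout, $n$ is large and all estimates are uniform over admissible $E$. Positive constants $c,C$ depend only on the fixed parameters, and $L$ stands for a quantity of the form $C(\log n)^C$. All three may change at each occurrence. A quantity is \emph{negligible} if it is $O(n^{-a})$ for every $a$. We put
$$\delta=n^{-\eps/4},\qquad K=\{f\in E:\|f\|_\infty\le\delta\}.$$
By Bernstein's inequality $\|f'\|_\infty\le N\|f\|_\infty$, the sup norm of $f\in E$ is at most twice the maximum of $|f|$ over $8N$ equally spaced points. So if a random element $Y$ of $E$ satisfies $\erw\exp(|Y(x)|/\sqrt\lambda)\le C$ for all $x$, a union bound shows that
\begin{equation}\label{sup}
\pp(Y\notin\tfrac12K)\text{ is negligible},\qquad \erw\|Y\|_\infty^j\le C_j(\sqrt\lambda\log n)^j .
\end{equation}
This applies to $Y=Z$.\\

Let $P$ be the orthogonal projection of rank $n$ on ${\rm L}^2[0,2\pi)$ with the real kernel $\sin\frac{n(x-y)}2/\sin\frac{x-y}2$. Functions act as multiplication operators. The eigenangles form a determinantal process with this kernel, so
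$$\calm(f):=\erw e^{\Tr f(M)}=\det T_f,\qquad T_f:=I+(e^f-1)P .$$
Likewise, a set $B$ contains no eigenangle with probability $\det(I-P1_BP)\le e^{-n\meas B}$. Expanding $P(x,y)^2$ in a Fourier series gives $\|[g,P]\|_\HS^2=2\sigma(g)^2$. The next estimates are of a familiar type (compare \cite{BD}).

\begin{prop}\label{small}
For complex $f$ with $\|f\|_\infty\le\frac14$, the function $\Lambda=\log\calm$ is holomorphic. With $P_f=e^fPT_f^{-1}$ and bounded $g,h$, one has
\begin{align}
\|[g,P_f]-[g,P]\|_\HS&\le C\|f\|_\infty\sigma(g),\label{comm}\\
|\Lambda''(f)[g,h]-\langle g,h\rangle|&\le C\|f\|_\infty\sigma(g)\sigma(h).\label{hess}
\end{align}
For every bounded $f$ and $j\ge3$,
\begin{equation}\label{Qj}
|Q_j(f)|\le n(4\|f\|_\infty)^j,\qquad |Q_j''(f)[g,h]|\le C(4\|f\|_\infty)^{j-2}\sigma(g)\sigma(h).
\end{equation}
Moreover, \eqref{sup} holds for $Y=X$.
\end{prop}

\begin{proof}
Since $\|e^f-1\|_\infty<\frac13$, the series for $\Lambda(f)=\Tr\log T_f$ converges and $|\Lambda(f)|\le n$. The identity
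$$[g,P_f]=\big(e^f-P_f(e^f-1)\big)[g,P]\,T_f^{-1}$$
gives \eqref{comm}. The operator $P_f=T_fPT_f^{-1}$ is idempotent. Differentiation gives $\Lambda'(f)g=\Tr(gP_f)$ and
$$\Lambda''(f)[g,h]=\Tr(ghP_f)-\Tr(gP_fhP_f)=-\tfrac12\Tr([g,P_f][h,P_f]).$$
Thus \eqref{hess} follows from \eqref{comm}. Cauchy's estimates for $z\mapsto\Lambda(zf)$ and $z\mapsto\Lambda''(zf)[g,h]$ give \eqref{Qj}. Finally, $X(x)=\Tr e_x(M)$ is centered, and $\Lambda(\pm e_x/\sqrt\lambda)\le C$ by \eqref{hess}.
\end{proof}

Let $\nu$ be the law of $\zeta=(Z+iZ')/\sqrt2\in E+iE$, where $Z'$ is an independent copy of $Z$. The Segal--Bargmann transform \cite{Ba}
$$\calb h(\zeta)=\int h(x)\,e^{\langle\zeta,x\rangle-\langle\zeta,\zeta\rangle/2}\,d\gamma(x)$$
is an isometry from ${\rm L}^2(\gamma)$ into ${\rm L}^2(\nu)$ that maps Hermite polynomials to monomials. In particular, $q_j(x):=\calb^{-1}Q_j(x)=\erw Q_j(x+iZ)$ is a real element of the $j$-th Wiener chaos, and
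\begin{equation}\label{norms}
\erw q_j(Z)^2=\erw|Q_j(\zeta)|^2=\Delta_j^2,\qquad \erw\|Q_j'(\zeta)\|^2=j\Delta_j^2 .
\end{equation}
We need a localized form of the isometry.

\begin{prop}\label{barg}
Let $\omega(x)=\pp(\frac12(x+Z)\in2K)$. For $h\in{\rm L}^2(\gamma)$,
$$\int_{\operatorname{Re}\zeta\in2K}|\calb h|^2d\nu=\int|h|^2\omega\,d\gamma .$$
\end{prop}

\begin{proof}
The density of $\nu$ at $u+iv$ is $\pi^{-D}e^{-\sigma(u)^2-\sigma(v)^2}$. For fixed $u$, Plancherel's theorem shows that the integral over $v$ equals $(2/\pi)^{D/2}\int|h(x)|^2e^{-2\sigma(u-x/2)^2}d\gamma(x)$. Now integrate over $u\in2K$.
\end{proof}

We use freely the Gaussian Poincar\'e and concentration inequalities. We also use hypercontractivity: all ${\rm L}^p$ norms, $p<\infty$, of a Gaussian polynomial of bounded degree are comparable, uniformly in the dimension. The remaining tools are as follows.

\begin{prop}\label{tools}
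{\rm(a)} Marginals of log-concave functions are log-concave.

{\rm(b)} For Hermitian matrices $A,B$ and a differentiable convex function $\varphi$ on an interval containing their spectra, $\Tr\varphi(A)\ge\Tr\varphi(B)+\Tr(\varphi'(B)(A-B))$.

{\rm(c)} Suppose a sum of independent positive semidefinite $D\times D$ matrices, each of norm at most $r$, has expectation at least $aI$. Then it is at least $\frac a2I$ with probability at least $1-De^{-a/(8r)}$.

{\rm(d)} For any norm $\|\cdot\|$ on $E$, the Euclidean unit ball is covered by $\exp(C\eta^{-2}(\erw\|Z\|)^2)$ balls of radius $\eta$ in that norm.

{\rm(e)} Consider a sequence of vectors $(F_1,\dots,F_m)$ with uncorrelated components that lie in Wiener chaoses of fixed positive orders and have convergent variances. If $\operatorname{Var}\|\nabla F_i\|^2\to0$ for each $i$, the vector converges in law to a vector of independent centered Gaussians.
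\end{prop}

\begin{proof}
These are Pr\'ekopa's theorem \cite{Pr}, Klein's inequality \cite{Ca}, the matrix Chernoff bound \cite{Tr}, the dual Sudakov inequality \cite[Sec.\ 3.3]{LT}, and the multivariate theorem of \cite{NO}.
\end{proof}

\section{The tail of the characteristic function}\label{tail}

Put $p(x,y)=\min(n,1/\dist(x,y))$ and $d\mu=p^2\,dx\,dy$, and write $\partial g(x,y)=g(x)-g(y)$. Elementary integration gives
\begin{equation}\label{kernel}
|P(x,y)|\le\pi p(x,y),\quad \int p(x,y)^2dy\asymp n,\quad \int p(x,z)p(z,y)\,dz\le C(\log n)\,p(x,y).
\end{equation}
Also $\int|e^{ikx}-1|^2p(x,0)^2dx\asymp|k|\wedge n$, and therefore
\begin{equation}\label{dirichlet}
\int|\partial g|^2d\mu\asymp\sigma(g)^2\qquad(g\in{\rm L}^2(\torus)).
\end{equation}
We measure large elements $w\in E$ by the truncated energy
$$\cale(w)=\int\min((\partial w)^2,1)\,d\mu .$$
Since $\|w\|_\infty^2\le\lambda\sigma(w)^2\le C\lambda\max(1,\|w\|_\infty^2)\,\cale(w)$, it satisfies
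\begin{equation}\label{Elow}
c\lambda^{-1}\min(\|w\|_\infty^2,1)\le\cale(w)\le Cn .
\end{equation}
In this section $R$ is any number with $1\le R\le n^C$. Constants may depend on this exponent.

The first proposition says that a large $w$ cannot stay close to a lattice. Its first part is a lifting estimate for circle valued functions, in the spirit of \cite{BBM}.

\begin{prop}\label{lattice}
If $w\in E$ and $\sigma(w)\le R$, then
$${\rm(a)}\ \ \cale(w)\le L\,\sigma(e^{iw})^2,\qquad {\rm(b)}\ \ \cale(w)\le C+Ln\meas\{|w'|\ge\tfrac12\}.$$
\end{prop}

\begin{proof}
Divide $\torus$ into $N$ equal closed arcs, called cells. For a cell $I$ let $w_I$ be $w|_I$ reparametrized by $[0,1]$, and put $\beta_I=\max|w_I'|=\frac{2\pi}N\max_I|w'|$.

Suppose that $\beta_I\ge1/N$. By Bernstein's inequality, $|w_I^{(j)}|\le(2\pi)^jR$. Hence the Taylor polynomial of $w_I'$ of degree $m=\lceil\log n\rceil$ and its derivative approximate $w_I'$ and $w_I''$ within $1/N$. Markov's inequality for polynomials then gives $|w_I''|\le5m^2\beta_I$. Thus $\beta_I/2\le|w_I'|\le\beta_I$ on an interval of length $1/(10m^2)$. Taking $w_I$ as the variable of integration on this interval, we find
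\begin{equation}\label{cell}
N^2\iint_{I\times I}|\partial e^{iw}|^2dx\,dy\ge\min(\beta_I,1)^2/L .
\end{equation}
Call $I$ active if $\max_I|w'|>1$. The same intervals show that the number $a$ of active cells satisfies
\begin{equation}\label{active}
a\le LN\meas\{|w'|\ge\tfrac12\}.
\end{equation}
Where $|\partial w|\le2$ we have $|\partial w|\le C|\partial e^{iw}|$. By \eqref{dirichlet}, part (a) therefore reduces to
\begin{equation}\label{jumps}
\mu(|\partial w|>2)\le L\,\sigma(e^{iw})^2 .
\end{equation}

\emph{Case} (F1). The pairs $(x,y)$ whose shorter connecting arc meets a given cell have $\mu$-measure at most $C\log n$. Pairs whose arc meets no active cell satisfy $|\partial w|\,p\le1$. So $\cale(w)\le1+Ca\log n$, and \eqref{active} gives (b).

For \eqref{jumps}, go once round the circle and group the cells into blocks. A block is completed as soon as the oscillation of $w$ on it exceeds $1$. Let $k$ be the number of completed blocks. If $k=0$, the left side of \eqref{jumps} vanishes. Otherwise, the arc of any pair with $|\partial w|>2$ meets the last cell of a completed block or the last cell of the circle. Hence $\mu(|\partial w|>2)\le Ck\log n$. It remains to show that
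$$e(B):=\int_{B\times B}|\partial e^{iw}|^2d\mu\ge1/L$$
for each completed block $B$.

If $B$ has a cell with $\beta_I\ge\frac1{10}$, this follows from \eqref{cell}. If not, choose $x,y\in B$ with $w(x)-w(y)=1$. The averages of $e^{iw}$ over their cells differ by at least $|e^i-1|-\frac15>\frac12$. Each of these cells is joined to $B$ by a chain of at most $C\log n$ nested arcs, each at most twice as long as the one before. On the square of such an arc $I'$ we have $p\ge c/\meas I'$. So by Cauchy--Schwarz, consecutive averages differ by at most $C\sqrt{e(B)}$. Thus $\frac12\le C\sqrt{e(B)}\log n$, as required.

\emph{Case} (F2). Take $j=\lceil C\log n\rceil$ and $l=\lfloor N/(bj)\rfloor$. Let $\phi$ be the probability density proportional to $(\sin\frac{lx}2/(l\sin\frac x2))^{2j}$. Its degree is below $N/b$, so $w*\phi=0$. Its mass outside $[-10/l,10/l]$ is at most $3N9^{-j}$, which is below $1/(2Rn)$ if $C$ is large. From $w(x)=\int(w(x)-w(x-y))\phi(y)\,dy$ we get
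\begin{equation}\label{highpass}
|w(x)|\le\frac1n+L\max\{\beta_I:\dist(x,I)\le L/N\}.
\end{equation}
Consequently $\cale(w)\le Cn\int\min(w^2,1)\,dx\le C+Lna/N$, and \eqref{active} gives (b). Next, \eqref{highpass} and \eqref{cell} yield
$$\mu(|\partial w|>2)\le Cn\meas\{|w|>1\}\le L\frac nN\sum_IN^2\iint_{I\times I}|\partial e^{iw}|^2dx\,dy .$$
Apply \eqref{dirichlet} with $N$ in place of $n$. Since $\frac nN(|k|\wedge N)\le|k|\wedge n$, we obtain \eqref{jumps}.
\end{proof}

Next we show that there are few functions of small truncated energy, even when their amplitude is large. The argument is inspired by the link between counting and sampling for small cuts and light codewords \cite{Ka, KPS}.

\begin{prop}\label{net}
For $g>0$, the set $\{w\in E:\sigma(w)\le R,\ \cale(w)\le g\}$ contains a $\frac18$-net $\caln(g)$ for the sup norm with $\log|\caln(g)|\le L(1+\lambda g)$.
\end{prop}

\begin{proof}
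Let $\caln$ be a maximal subset with mutual distances greater than $\frac18$. Draw $m=\lceil C_1n\lambda\log n\rceil$ independent pairs $z_i$ from $\mu/\mu(\torus^2)$. The quadratic form $\partial w(z_i)^2$ is at most $4\lambda\sigma(w)^2$, and its mean is at least $c\sigma(w)^2/n$. If $C_1$ is large, Proposition \ref{tools}(c) shows that with probability at least $\frac34$,
\begin{equation}\label{sample}
\sum_i\partial w(z_i)^2\ge c\,\frac mn\,\sigma(w)^2\qquad\text{for all }w\in E.
\end{equation}
For each $w\in\caln$, Markov's inequality shows that with probability at least $\frac34$,
\begin{equation}\label{few}
\sum_i\min(\partial w(z_i)^2,1)\le t:=Cgm/n .
\end{equation}
So we can fix a sample for which \eqref{sample} holds and \eqref{few} holds for at least half of $\caln$.

Encode each $w$ in that half by rounding the numbers $\partial w(z_i)$ towards zero to integers. A code has at most $t$ nonzero entries, each of modulus at most $2R$. Hence there are at most $(1+4Rm)^t\le e^{L\lambda g}$ codes. The squared rounding errors add up to at most $t$. If $w$ and $\tilde w$ have the same code, \eqref{sample} therefore gives $\sigma(w-\tilde w)^2\le Cg$. By Proposition \ref{tools}(d) and \eqref{sup}, at most $e^{L\lambda g}$ of these functions share a code.
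\end{proof}

The following estimate is the heart of the proof.

\begin{prop}\label{key}
There is a negligible $\eta_n$ such that for all $u\in2K$,
$$\int_{v\notin2K,\ \sigma(v)\le R}|\calm(u+iv)|^2dv\le\eta_n\int_K|\calm(u+iv)|^2dv .$$
\end{prop}

\begin{proof}
Put $\Phi(v)=-2\log|\calm(u+iv)/\calm(u)|$. This is an even function on $E$. By \eqref{hess} its Hessian is at least the identity on $K$.

\emph{Step 1: a supporting inequality.}
Since $PT_u^{-1}=P(Pe^uP)^{-1}P$, with the inverse taken on $\ran P$, the operator
$$\Pi=e^{-u/2}P_ue^{u/2}=e^{u/2}PT_u^{-1}e^{u/2}$$
is the orthogonal projection onto $e^{u/2}\ran P$. Its kernel is real. The Neumann series for $T_u^{-1}$ and \eqref{kernel} give $|\Pi(x,y)|\le Cp(x,y)$. By \eqref{comm}, $\|[g,\Pi]\|_\HS\ge\sigma(g)$ for all bounded $g$.

The ratio $\calm(u+iv)/\calm(u)$ is the determinant of the compression of $e^{iv}$ to $\ran\Pi$. Its modulus is $\prod_j\cos\vartheta_j$, where the $\vartheta_j$ are the principal angles between $\ran\Pi$ and $e^{iv}\ran\Pi$. Apart from zeros, the eigenvalues of
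$$A_v=e^{iv}\Pi e^{-iv}-\Pi,\qquad A_v(x,y)=(e^{i\partial v(x,y)}-1)\,\Pi(x,y),$$
are the numbers $\pm\sin\vartheta_j$. Hence $\Phi(v)=\Tr\varphi(A_v)$ with $\varphi(t)=-\frac12\log(1-t^2)$.

Let $s\in K$, $\sigma(v)\le R$ and $w=v-s$, so that $\sigma(w)\le R+\sqrt n$. We have $A_v-A_s=e^{is}A_we^{-is}$. Proposition \ref{tools}(b), applied to the convex function $\varphi(t)-t^2/2$, gives
\begin{equation}\label{klein}
\Phi(v)\ge\Phi(s)+\Tr(G_sA_w)+\tfrac12\|A_w\|_\HS^2,\qquad G_s:=e^{-is}\varphi'(A_s)e^{is}.
\end{equation}
(This is trivial if $\Phi(v)=\infty$.) By Proposition \ref{lattice}(a),
$$\|A_w\|_\HS^2=\|[e^{iw},\Pi]\|_\HS^2\ge\cale(w)/L.$$
From $\varphi'(t)=t+t^3+\cdots$ and \eqref{kernel} we get $|G_s(x,y)|\le C\delta p(x,y)$. So the function
$$\psi_s(x,y)=\Pi(x,y)\operatorname{Im}G_s(x,y)/p(x,y)^2$$
is bounded by $C\delta$. The kernel of $G_{-s}$ is the complex conjugate of that of $G_s$, whence $\psi_{-s}=-\psi_s$. Taking real parts in $\Tr(G_sA_w)=\iint\overline{G_s(x,y)}A_w(x,y)\,dx\,dy$ gives
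$$\Tr(G_sA_w)=\int\psi_s\sin(\partial w)\,d\mu+O(\delta\cale(w)).$$
The same computation gives $\Phi'(s)w=\int\psi_s\,\partial w\,d\mu$.

Now let $y\in E$ satisfy $\|w-y\|_\infty\le\frac12$, and put $\rho_y=\partial y\cdot1_{\{|\partial y|>2\}}$. Then
$$|\sin(\partial w)-(\partial w-\rho_y)|\le C\min((\partial w)^2,1).$$
Indeed, $|\partial w|\le3$ where $|\partial y|\le2$. Elsewhere $|\partial w|\ge1$ and the left side is at most $2$. Since $\delta L\to0$, the last term of \eqref{klein} absorbs all errors, and we obtain
\begin{equation}\label{support}
\Phi(v)\ge\Phi(s)+\int\psi_s\,\big(\partial(v-s)-\rho_y\big)\,d\mu+\cale(v-s)/L .
\end{equation}

\emph{Step 2: a convex comparison function.}
For $v\in E$ and real $\rho\in{\rm L}^\infty(\mu)$ let
$$H(v,\rho)=\sup_{s\in K}\Big\{\Phi(s)+\int\psi_s\,\big(\partial(v-s)-\rho\big)\,d\mu\Big\}.$$
This function is jointly convex, and $H(-v,-\rho)=H(v,\rho)$. Since $\Phi$ is convex on $K$, we have $H(v,0)=\Phi(v)$ there. We claim that for every $\rho$,
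\begin{equation}\label{prek}
\int_{RK}e^{-H(v,\rho)}dv\le\int_{RK}e^{-H(v,0)}dv\le2\int_Ke^{-\Phi(v)}dv .
\end{equation}
By Pr\'ekopa's theorem the even function $t\mapsto\int_{RK}e^{-H(v,t\rho)}dv$ is log-concave. It is thus largest at $t=0$, which is the first inequality.

For the second, let $Y$ have density proportional to $e^{-\Phi}1_K$. Its density $\chi$ with respect to $\gamma$ is even and log-concave. The same reasoning therefore gives
$$\erw e^{\langle Y,f\rangle}=e^{\sigma(f)^2/2}\,\erw\chi(Z+f)\le e^{\sigma(f)^2/2},$$
so \eqref{sup} applies to $Y$. With $m(t)=\int_{tK}e^{-H(v,0)}dv$, this says that $\log m(1)-\log m(\frac12)$ is negligible. By Pr\'ekopa's theorem $m$ is log-concave, so
$$\log m(R)-\log m(1)\le2R\big(\log m(1)-\log m(\tfrac12)\big)\le\log2 .$$
This proves \eqref{prek}.

\emph{Step 3: summation.}
Let $v\notin2K$ and $\sigma(v)\le R$. Then $v\in RK$. Choose $s_0\in K$ minimizing $\cale(v-s_0)$, and let $g$ be the power of two with $g\le\cale(v-s_0)<2g$. By \eqref{Elow}, $cn^{\eps/2}\le g\le Cn$. Proposition \ref{net}, with $R+\sqrt n$ in place of $R$, provides $y\in\caln(2g)$ with $\|v-s_0-y\|_\infty\le\frac18$. Then $\|v-s-y\|_\infty\le\frac12$ for \emph{every} $s\in K$. Taking the supremum over $s$ in \eqref{support} gives
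$$\Phi(v)\ge H(v,\rho_y)+g/L .$$
By \eqref{prek}, the assertion holds with $\eta_n=2\sum_g\exp(L(1+\lambda g)-g/L)$. This is negligible.
\end{proof}

Values of $v$ beyond polynomial size will be removed by adding a very small Gaussian vector to $X$. The next proposition, an integration by parts in the style of Malliavin calculus, shows that this does no harm.

\begin{prop}\label{smooth}
There are a constant $C_2$ and a negligible $\eta_n$ such that $\dtv(X,X+a)\le n^{C_2}\sigma(a)+\eta_n$ for all $a\in E$.
\end{prop}

\begin{proof}
Put $T=4N$, $j_0=\lceil4/\eps\rceil$ and $R=T^{j_0+1}$. We first show that, outside an event of negligible probability,
\begin{equation}\label{nondeg}
\sum_if'(\theta_i)^2\ge R^{-2}\sigma(f)^2\qquad\text{for all }f\in E.
\end{equation}
Let $\sigma(f)=1$. Then $\|Tf\|_\infty\ge1$, so by \eqref{Elow} the numbers $\cale(T^jf)$, $j\ge1$, lie in $[cn^\eps,Cn]$. Hence $\cale(T^{j+1}f)\le n^{\eps/2}\cale(T^jf)$ for some $1\le j\le j_0$. Let $g$ be the power of two with $g\le\cale(T^jf)<2g$. Choose $y\in\caln(2n^{\eps/2}g)$ within $\frac18$ of $T^{j+1}f$. Then $\|y'-T^{j+1}f'\|_\infty\le N/8$.

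On the set $B_y=\{|y'|\ge N\}$ we thus have $|f'|\ge1/R$. Moreover $B_y$ contains $\{|T^jf'|\ge\frac12\}$, so Proposition \ref{lattice}(b) gives $n\meas B_y\ge g/L$. Therefore \eqref{nondeg} can only fail if, for some pair $(g,y)$ satisfying this last inequality, $B_y$ contains no eigenangle. This has probability at most $\sum_g\exp(L(1+n^{-\eps/2}g)-g/L)$, which is negligible.

View $X$ as a map $\torus^n\to E$ with differential $X'$, and put $\Gamma=X'(X')^*$. The left side of \eqref{nondeg} is $\langle\Gamma f,f\rangle$. Let $\chi=\chi_0(\Tr\Gamma^{-1}/(nR^2))$, where $\chi_0$ is a smooth cutoff equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Set $\chi=0$ where $\Gamma$ is singular. Then $\erw(1-\chi)$ is negligible.

The vector field $V=\chi\,(X')^*\Gamma^{-1}a$ satisfies $X'V=\chi a$. By Bernstein's inequality, $V$ and its first derivatives are bounded by $n^C\sigma(a)$. The Weyl density $\varrho$ has degree less than $n$ in each angle, so its partial derivatives have ${\rm L}^1$ norm at most $n$, by Bernstein's inequality in ${\rm L}^1$. For smooth $\phi$ with $|\phi|\le1$ and $s\in[0,1]$, it follows that
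$$\Big|\frac d{ds}\erw\big[\chi\,\phi(X+sa)\big]\Big|=\Big|\int\phi(X+sa)\operatorname{div}(\varrho V)\Big|\le n^{C_2}\sigma(a).$$
Integration over $s$ completes the proof.
\end{proof}

\section{Rates of convergence for vectors of linear statistics}\label{main}

We can now state our main result. As before, $\xi$ is a real standard normal variable.

\begin{theorem}\label{thm}
Fix $\eps\in(0,1)$, $\alpha\ge1$, and integers $b\ge2$ and $J\ge4(\alpha+1)/\eps$. For an admissible space $E$ put $\Delta^2=\sum_{j=3}^J\Delta_j^2$. Then the following hold as $n\to\infty$, uniformly in $E$.

{\rm(a)} $\dtv(X,Z)=\pp(|\xi|\le\Delta/2)+o(1)$.

{\rm(b)} If $\mathsf d$ is $\dtv$ or $\dw$, then
$$c\,(\Delta\wedge1)-Cn^{-\alpha}\le\mathsf d(X,Z)\wedge1\le C\,(\Delta\wedge1)+Cn^{-\alpha}.$$
In particular, either distance tends to zero if and only if $\Delta\to0$.
\end{theorem}

\begin{remark}
Condition \eqref{lind} cannot be dropped. Let $f$ be the Fej\'er kernel of degree $\lfloor2n/J\rfloor$, scaled so that $f(0)=1$. As in \cite{HR}, the cumulants of $\Tr f(M)$ of orders $3,\dots,J$ vanish (see Proposition \ref{cum}(b)). But $\Tr f(M)$ is nonnegative, its mean is bounded, and its variance tends to $\frac16$. So it is not asymptotically Gaussian.
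\end{remark}

\begin{proof}[Proof of Theorem \ref{thm}]
\emph{Step 1: passing to subspaces.}
Let $f\in E$ be a unit vector and $E'$ its orthogonal complement in $E$. Take $f_1=f$ in the definition of $\Delta_j$. For $j\ge3$, by \eqref{Qj} and \eqref{sup},
$$\Delta_j(E)^2-\Delta_j(E')^2\le\erw|Q_j'(\zeta)f|^2=\frac1{j-1}\erw\|Q_j''(\zeta)[f,\cdot\,]\|^2\le L\lambda .$$
Removing one dimension at a time thus decreases $\Delta^2$ to zero in steps of size $o(1)$. Nonzero subspaces of $E$ are admissible, and orthogonal projection increases neither distance. So it suffices to prove (a) for bounded $\Delta$, and (b) for $\Delta$ below a small constant. From now on $\Delta$ is bounded, and constants may depend on the bound.

\emph{Step 2: expansion of the density.}
Let $t=n^{-C_2-\alpha-1}$ and $X_t=X+tZ$. By Proposition \ref{smooth} and $\erw\sigma(Z)\le\sqrt n$, both distances between $X$ and $X_t$ are $O(n^{-\alpha})$. The density $h$ of $X_t$ with respect to $\gamma$ is bounded, and
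$$F(\zeta):=\calb h(\zeta)=\calm(\zeta)\,e^{-(1-t^2)\langle\zeta,\zeta\rangle/2}.$$
Put $Q=\sum_{j=3}^JQ_j$, $q=\sum_{j=3}^Jq_j$ and $\Omega=2K+2iK$. By \eqref{sup}, $\nu(\Omega^c)$ is negligible. By \eqref{Qj} and the choice of $J$,
\begin{equation}\label{FQ}
F=e^Q(1+O(n^{-\alpha}))\quad\text{on }\Omega .
\end{equation}
By \eqref{norms}, the set $\Omega_0=\{\zeta\in\Omega:|Q|+\|Q'\|\le C\Delta\}$ has measure at least $\frac12$. The Euclidean distance $\ell(\zeta)$ to $\Omega_0$ therefore satisfies $\nu(\ell>r)\le e^{-r^2}$. On the convex set $\Omega$ we have $\|Q''\|\le C\delta$, and so $|Q|\le C\Delta(1+\ell)+C\delta\ell^2$ there. Hence
\begin{equation}\label{expQ}
\int_\Omega e^{4|Q|}d\nu\le C .
\end{equation}

Next we show that the integral of $|F|^2d\nu$ over $u\in2K$, $v\notin2K$ is negligible. We have
$$|F|^2d\nu=\pi^{-D}|\calm(u+iv)|^2e^{-(2-t^2)\sigma(u)^2-t^2\sigma(v)^2}du\,dv .$$
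Take $R=t^{-2}$, and note that $t^2\sigma(v)^2\le1$ on $K$. By Proposition \ref{key}, the part with $\sigma(v)\le R$ is at most $e\,\eta_n\int_\Omega|F|^2d\nu$. This is negligible by \eqref{FQ} and \eqref{expQ}. On the remaining part use $|\calm(u+iv)|\le e^n$. This gives the bound $e^{2n}(2/t^2)^{D/2}e^{-1/(2t^2)}$, which is negligible too.

For fixed $m\ge1$ let $h_m=\calb^{-1}\sum_{l=0}^mQ^l/l!$. Then $h_1=1+q$ and $\int h_m\,d\gamma=1$. Let $r_m$ be the norm of $e^Q-\calb h_m$ in ${\rm L}^2(\Omega,\nu)$. We have $|e^Q-1-Q|\le|Q|^2e^{|Q|}$ and $|e^Q-\calb h_m|\le2^{-m}e^{2|Q|}$. So \eqref{expQ} and hypercontractivity give
$$r_1\le C\Delta^2,\qquad r_m\le C2^{-m},$$
with $C$ independent of $m$. By hypercontractivity, $\int_{\Omega^c}|\calb h_m|^2d\nu$ is negligible. Proposition \ref{barg} now yields
\begin{equation}\label{weighted}
\Big(\int(h-h_m)^2\omega\,d\gamma\Big)^{1/2}\le r_m+O(n^{-\alpha}).
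\end{equation}

Let $\phi$ be bounded by $1$ or $1$-Lipschitz. In the second case subtract its Gaussian mean. In both cases $\|\phi\|_{{\rm L}^2(\gamma)}\le1$ and $|\phi(x)|\le\sigma(x)+\sqrt n$. Also $1-\omega(x)\le1_{\{x\notin2K\}}+\pp(Z\notin2K)$. By \eqref{sup} for $X$ and $Z$, and H\"older's inequality, $\int|\phi|(h+|h_m|)(1-\omega)\,d\gamma$ is negligible. Together with \eqref{weighted} this gives
\begin{equation}\label{expansion}
\Big|\erw\phi(X)-\int\phi\,h_m\,d\gamma\Big|\le r_m+O(n^{-\alpha}).
\end{equation}

\emph{Step 3: proof of} (b).
For $m=1$, \eqref{expansion} reads
$$\erw\phi(X)-\erw\phi(Z)=\int\phi\,q\,d\gamma+O(\Delta^2+n^{-\alpha}).$$
The upper bound follows by Cauchy--Schwarz. For the lower bound assume $\Delta>0$, and put
$$\tilde q=q/\Delta,\qquad U=\Big(1+\sum_{j=0}^J\|\nabla^j\tilde q\|_\HS^2\Big)^{1/2}.$$
Then $\|\nabla U\|\le U$, so $\phi=\tilde q/(2U)$ is both bounded by $1$ and $1$-Lipschitz. The Hermite expansion gives $\int U^2d\gamma\le C$, and hence $\int\tilde q^2U\,d\gamma\le C$ by hypercontractivity. Since
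$$1=\Big(\int\tilde q^2d\gamma\Big)^2\le\int\tilde q^2U\,d\gamma\int\tilde q^2U^{-1}d\gamma,$$
we get $\int\phi\,q\,d\gamma\ge c\Delta$. This proves (b) for small $\Delta$.

\emph{Step 4: proof of} (a).
Passing to subsequences, we may assume that each $\Delta_j$ has a limit $s_j$. Let $s^2=\sum s_j^2$. We have $q_j''(x)=\erw Q_j''(x+iZ)$. By \eqref{Qj} and \eqref{sup}, the operator norm of this Hessian tends to zero in ${\rm L}^4(\gamma)$. As in Chatterjee's second order Poincar\'e inequality \cite{Ch},
$$\operatorname{Var}\|\nabla q_j\|^2\le4\,\erw\|q_j''\|^2\|\nabla q_j\|^2\to0 .$$
By Proposition \ref{tools}(e), the $q_j(Z)$ converge jointly to independent Gaussians with variances $s_j^2$.

The real and imaginary parts of $Q_j(\zeta)$ are harmonic homogeneous polynomials in $(Z,Z')$, so they lie in the $j$-th chaos. They are uncorrelated and have equal variances, because $\erw Q_j(\zeta)^2=0$. The same argument shows that the $Q_j(\zeta)$ converge jointly to independent circular complex Gaussians with variances $s_j^2$. In both cases all moments converge, by hypercontractivity.

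Define $H_l(x;s^2)$ by $e^{zx-z^2s^2/2}=\sum_lH_l(x;s^2)z^l/l!$, and fix $l_3,\dots,l_J\ge0$. The polynomial $\prod_jH_{l_j}(q_j;\Delta_j^2)$ has degree at most $\sum_jjl_j$. Its projection onto the chaos of that order is $\calb^{-1}\prod_jQ_j^{l_j}$. By the two limit theorems just proved, the squared norms of the polynomial and of its projection both tend to $\prod_jl_j!\,s_j^{2l_j}$. Their difference therefore tends to zero in ${\rm L}^2(\gamma)$. Dividing by $\prod_jl_j!$ and summing over $\sum l_j\le m$, we obtain
$$h_m-\sum_{l=0}^mH_l(q;\Delta^2)/l!\to0\quad\text{in }{\rm L}^2(\gamma).$$
Now $q(Z)$ converges to $s\xi$ with all moments. Letting first $n\to\infty$ and then $m\to\infty$ in \eqref{expansion}, we conclude that
$$\dtv(X,Z)\to\tfrac12\erw\big|e^{s\xi-s^2/2}-1\big|=\dtv(\xi+s,\xi)=\pp(|\xi|\le s/2).$$
This proves (a).
\end{proof}

\section{Thresholds for traces of powers}\label{traces}

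For a finite nonempty set $S\subset\mathbb N$ let
$$W_S=\big(\Tr(M^k)/\sqrt{k\wedge n}\big)_{k\in S},$$
and let $Z_S$ be a standard complex Gaussian vector of the same length. Let $E$ be spanned by the functions $\cos kx$ and $\sin kx$, $k\in S$. In this basis, suitably normalized, $X=\sqrt2\,W_S$ and $Z=\sqrt2\,Z_S$. Condition \eqref{lind} becomes $2\sum_{k\in S}(k\wedge n)^{-1}\le n^{-\eps}$. Write $\kappa(k_1,\dots,k_j)$ for the joint cumulant of $\Tr(M^{k_1}),\dots,\Tr(M^{k_j})$. By unitary invariance of the Hilbert--Schmidt norm,
\begin{equation}\label{DeltaS}
\Delta_j^2=\frac1{j!}\sum_{k_1,\dots,k_j\in\pm S}\frac{\kappa(k_1,\dots,k_j)^2}{\prod_i(|k_i|\wedge n)} .
\end{equation}
For $\tau\in(0,\infty]$ put $\tau_*=\tau\wedge1$ and $\ell(\tau)=\lfloor1/\tau_*\rfloor+1$. We recall what is needed about the cumulants.

\begin{prop}\label{cum}
{\rm(a)} $\kappa(k_1,\dots,k_j)=0$ unless $\sum k_i=0$. On that hyperplane it is bounded by $C_jn$ and is $C_j$-Lipschitz.

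{\rm(b)} It vanishes if $j\ge3$ and $\sum|k_i|\le2n$.

{\rm(c)} If $\ell=\ell(d/n)$, the cumulant with $\ell$ entries $d$ and $\ell$ entries $-d$ equals $n-\ell\,(d\wedge n)$.
\end{prop}

\begin{proof}
Rotation invariance gives the first claim. For $\sum k_i=0$, expansion of $\Tr\log T_f$ gives Soshnikov's formula \cite{So}
$$\kappa(k_1,\dots,k_j)=\sum_{l=1}^j\frac{(-1)^{l-1}}l\sum_{(B_1,\dots,B_l)}\big(n-\max_is_i+\min_is_i\big)_+ .$$
The inner sum is over ordered partitions of $\{1,\dots,j\}$, and $s_i$ is the sum of the $k_a$ with $a\in B_1\cup\dots\cup B_i$. This implies (a). Part (b) follows from the Gaussian moment identities of \cite[Thm.\ 2.1]{DE}.

By \cite{Ra03}, $\Tr(M_n^d)$ is distributed as a sum of $d\wedge n$ independent variables. Of these, $\ell\,(d\wedge n)-n$ are copies of $\Tr M_{\ell-1}$ and the others are copies of $\Tr M_\ell$. By \cite{Ra98}, $\erw|\Tr M_l|^{2j}$ counts the permutations of $j$ letters with no increasing subsequence longer than $l$. This number is $j!$ for $j\le l$ and $j!-1$ for $j=l+1$. So each summand of the first kind contributes $-1$ to the cumulant in (c), and the others contribute $0$.
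\end{proof}

Let $\cala_j(S)$ be the additive energy of order $j$, that is, the number of solutions of $k_1+\dots+k_j=k_{j+1}+\dots+k_{2j}$ in $S$. The inequalities of Cauchy--Schwarz and Young give
\begin{equation}\label{energy}
\cala_j(S)\ge\frac{|S|^{2j}}{j\diam S+1},\qquad \cala_{j+1}(S)\le|S|^2\cala_j(S).
\end{equation}

\begin{theorem}
Let $\tau\in(0,\infty]\setminus\{\frac12,\frac13,\dots\}$ and $\ell=\ell(\tau)$. Fix an integer $b\ge2$, and let $\mathsf d$ be $\dtv$ or $\dw$.

{\rm(a)} Suppose that $S=S_n$ satisfies $\diam S=o(n)$, $\max S/n\to\tau$ and $\max S\le n^b$. Put
$$\Theta=\frac{\ell\tau_*-1}{\ell!\,\tau_*^\ell}\cdot\frac{\sqrt{\cala_\ell(S)}}{n^{\ell-1}} .$$
Then $\dtv(W_S,Z_S)=\pp(|\xi|\le\Theta/2)+o(1)$ and $\mathsf d(W_S,Z_S)\wedge1\asymp\Theta\wedge1$.

{\rm(b)} Let $S=\{d-r+1,\dots,d\}$ with $1\le r\le d\le n^b$ and $d/n\to\tau$. Then
$$\mathsf d(W_S,Z_S)\wedge1\asymp\frac{r^{\ell-1/2}}{n^{\ell-1}}\wedge1 .$$
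So the distance tends to zero if and only if $r=o(n^{1-1/(2\ell-1)})$.

{\rm(c)} Let $\tau<b$, and let $r=r_n$ be positive integers. Sets $S_n\subset[\tau n,bn]$ of size $r_n$ with $\mathsf d(W_{S_n},Z_{S_n})\to0$ exist, for large $n$, if and only if $r=o(n^{1-1/(2\ell)})$.
\end{theorem}

\begin{remark}
For $r=1$ the order in (b) agrees with the asymptotics in \cite{Ir}. At the excluded values of $\tau$, Theorem \ref{thm} still applies to admissible sets, with $\Delta$ given by \eqref{DeltaS}. If $\max S=o(n)$ and \eqref{lind} holds, Theorem \ref{thm} and Proposition \ref{cum}(b) show that both distances are negligible.
\end{remark}

\begin{proof}
We apply Theorem \ref{thm} with $\eps=1/(8\ell)$ and $\alpha=\ell$. Each set considered is admissible as soon as it has at most $r_0=\lfloor n^{1-1/(4\ell)}\rfloor$ elements.

(a) Suppose first that $|S|\le r_0$. Since $\diam S=o(\min S)$, a zero sum of at most $J$ elements of $\pm S$ has equally many terms of each sign. So only even orders contribute to \eqref{DeltaS}. The orders from $4$ to $2\ell-2$ vanish by Proposition \ref{cum}(b), because $(\ell-1)\tau<1$ when $\ell\ge3$. In order $2\ell$ there are $\binom{2\ell}\ell\cala_\ell(S)$ zero sums. By Proposition \ref{cum}(a) and (c), each has cumulant $n(1-\ell\tau_*+o(1))$. Hence $\Delta_{2\ell}\sim\Theta$. For $j>\ell$, \eqref{energy} gives
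$$\Delta_{2j}^2\le Cn^{2-2j}\cala_j(S)\le C(|S|/n)^2\,\Theta^2 .$$
Thus $\Delta\sim\Theta$. Since $\Theta\ge cn^{1-\ell}$, the error $n^{-\alpha}$ is absorbed, and Theorem \ref{thm} gives the claim.

If $|S|\ge r_0$, then $\Theta^2\ge c\sqrt n$ by \eqref{energy}, both for $S$ and for any subset of size $r_0$. The claim for $S$ follows from the claim for that subset.

(b) By \eqref{energy}, $r^{2\ell-1}/\ell\le\cala_\ell(S)\le r^{2\ell-1}$. Apply (a) to $S$ if $r\le r_0$, and to its $r_0$ largest elements otherwise.

(c) Suppose that $r\ge cn^{1-1/(2\ell)}$ along a subsequence. After passing to subsets we may assume $|S|\asymp n^{1-1/(2\ell)}$. Let $x\in[\tau,b]$ and $j=\ell(x)\le\ell$, so that $jx_*>1$. For $d=\lfloor xn\rfloor$ and large $n$ we have $\ell(d/n)=j$. By Proposition \ref{cum}(a) and (c), $x$ has a neighbourhood $V_x$ such that
$$|\kappa(k_1,\dots,k_j,-k_{j+1},\dots,-k_{2j})|\ge c_xn$$
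for every zero sum with all $k_i/n\in V_x$. Finitely many $V_x$ cover $[\tau,b]$, so one of them contains a fixed proportion of $S/n$. For the corresponding $j$, \eqref{DeltaS} and \eqref{energy} give $\Delta_{2j}^2\ge c|S|^{2j}/n^{2j-1}\ge c$. Hence the distance does not tend to zero.

Conversely, let $r=o(n^{1-1/(2\ell)})$. Choose $0<\eta<\min(\tau/J,b-\tau)$, with $(\ell-1)(\tau+\eta)<1$ if $\ell\ge3$. Let $S$ be a uniformly random set of $r$ integers from $[\tau n,(\tau+\eta)n]$. As in (a),
$$\Delta^2\le C\sum_{\ell\le j\le J/2}n^{2-2j}\cala_j(S).$$
Sort the solutions counted by $\cala_j$ according to which of their entries coincide. Consider a pattern with $i$ distinct values. If the equation holds identically for this pattern, then $i\le j$. Otherwise the pattern has $O(n^{i-1})$ solutions in the interval. Any $i$ distinct integers all lie in $S$ with probability at most $(Cr/n)^i$. Therefore $\erw\cala_j(S)\le C(r^j+r^{2j}/n)$, and
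$$\erw\Delta^2\le C\big((r/n)^2+r^{2\ell}/n^{2\ell-1}\big)\to0 .$$
So some choice of $S_n$ has $\Delta\to0$, and Theorem \ref{thm} completes the proof.
\end{proof}

\end{document}
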